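# Cholesky decomposition of a G-Wishart matrix with identity scale on an arbitrary graph

Claude

*Autonomous unpublished manuscript*

## Summary

Under a perfect vertex elimination scheme, the free elements of the Cholesky factor of a G-Wishart matrix with identity scale are independent normal and chi variables. Keeping the identity scale, we extend this result to every graph, every numbering of the vertices and every shape parameter $\delta>0$, by bounding the total variation distance from the independent law above and below. The bounds vanish exactly for perfect schemes, and they agree up to universal constants when $\delta$ is at least the square of the maximum degree. For graphs of bounded degree with $N$ immoralities, the distance tends to zero if and only if $N/\delta^2\to0$. For such graphs we also find its limiting form as $\delta\to\infty$, and give an explicit correction of the factor whose error tends to zero whenever $N/\delta^3\to0$.

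*Some key words*: Bartlett decomposition; Cholesky decomposition; G-Wishart distribution; Immorality; Non-decomposable graph; Total variation distance.

## 1. Introduction

The standard conjugate prior for the concentration matrix $K=\Sigma^{-1}$ of a Gaussian graphical model is the G-Wishart distribution. When the graph is decomposable, $\Sigma$ is then hyper inverse Wishart (Dawid & Lauritzen, 1993). Write $K=\Psi^{\mathrm T}\Psi$ with $\Psi$ upper triangular. Roverato (2000, Theorem 3) proved that, for identity scale and a perfect elimination scheme, the nonzero elements of $\Psi$ are independent normal and chi variables.

Related exact factorisations are known for several shape parameters (Letac & Massam, 2007) and for a class of coloured graphs (Chojecki et al., 2026); in both cases the graphs are decomposable. For general graphs the closest results are those of Roverato (2002) and Atay-Kayis & Massam (2005). They express the density of the free elements of $\Psi$ as the independent density times a recursively defined factor, which is the basis of the rejection sampler of Wang & Carvalho (2010). The normalising constant has been studied by Uhler, Lenkoski & Richards (2018) and Mohammadi, Massam & Letac (2023). We know of no earlier result that determines how far the law of the free elements is from the independent law.

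We give upper and lower bounds on this distance for all graphs. They depend only on $\delta$, the maximum degree and counts of small subgraphs, and Roverato's theorem is the case in which the counts are zero. For bounded degree we obtain the exact limit of the distance, and a corrected decomposition that remains accurate after the original one has broken down.

There are analogous thresholds for the Gaussian approximation of an ordinary Wishart matrix (Bubeck et al., 2016; Rácz & Richey, 2019) and of a subset of its entries (Brennan, Bresler & Huang, 2021). Those results concern marginals of the Wishart law, whereas the G-Wishart law conditions entries to be zero. Our use of a chain rule and convexity, one column at a time, follows Bubeck & Ganguly (2018).

Notation and two cited inequalities are collected in § 2, and § 3 describes a single column of $\Psi$. The main theorem is in § 4, and § 5 treats bounded degree. Longer proofs are in the Appendix.

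## 2. Background

### 2·1. *Graphs and immoralities*

Let $\mathcal G=(V,E)$ be any graph on $V=\{1,\ldots,p\}$, with adjacency written $\sim$ and maximum degree $\Delta\ge1$. Put

$$\mathrm{pa}(i)=\{j>i:j\sim i\},\qquad \mathrm{ch}(j)=\{i<j:i\sim j\},\qquad \mathrm{nn}(j)=\{s\ne j:s\not\sim j\},$$

and $\nu_i=|\mathrm{pa}(i)|$. An *immorality* is a vertex $i$ together with an unordered pair of distinct non-adjacent vertices of $\mathrm{pa}(i)$. Let $N$ be the number of immoralities. The numbering is a perfect elimination scheme exactly when $N=0$.

For $j\in\mathrm{pa}(i)$ let $d_{ij}=|\mathrm{pa}(i)\cap\mathrm{nn}(j)|$, and for $r\in\mathrm{nn}(s)$ let $c_{rs}=|\mathrm{ch}(r)\cap\mathrm{ch}(s)|$. These count the immoralities that use a given edge and a given non-edge. Define

$$\Lambda_1=\sum_i\sum_{j\in\mathrm{pa}(i)}d_{ij}^2,\qquad \Lambda=\Lambda_1+\sum_{r<s,\ r\not\sim s}c_{rs}^2 .$$

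The $d_{ij}$ sum to $2N$ and the $c_{rs}$ to $N$, so

$$\Lambda_1\ge2N,\qquad 3N\le\Lambda\le3N\min(\Delta,N).\tag{1}$$

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\|\cdot\|$ is the Frobenius norm.

### 2·2. *The standard G-Wishart distribution*

For $\delta>0$, let $K$ have density

$$I_{\mathcal G}^{-1}(\det K)^{(\delta-2)/2}\exp\{-\operatorname{tr}(K)/2\}\tag{2}$$

on the positive definite matrices with $K_{rs}=0$ for $r\in\mathrm{nn}(s)$. Let $K=\Psi^{\mathrm T}\Psi$, where $\Psi$ is upper triangular with positive diagonal. The *free elements* of column $j$ are $\psi_{jj}$ and $z_j=(\psi_{ij})_{i\in\mathrm{ch}(j)}$. The free elements of the first $j$ columns determine the leading $j\times j$ block of $K$, and conversely.

Let $P$ be the joint law of the free elements. Let $P_0$ be the law under which they are independent, with $\psi_{jj}^2\sim\chi^2_{\delta+\nu_j}$ and $z_j\sim N(0,I)$. Expectations refer to (2) unless stated otherwise. We study

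$$D=\sup_A|P(A)-P_0(A)|.$$

For any graph, the Jacobian of the map from the free elements to $K$ is $2^p\prod_i\psi_{ii}^{\nu_i+1}$ (Roverato, 2002; Atay-Kayis & Massam, 2005). Hence, for a constant $Z_{\mathcal G}\in(0,1]$,

$$\frac{dP}{dP_0}=\frac1{Z_{\mathcal G}}\exp\Big(-\frac12\sum_{r<s,\ r\not\sim s}\psi_{rs}^2\Big),\qquad I_{\mathcal G}=Z_{\mathcal G}(2\pi)^{|E|/2}\prod_i2^{(\delta+\nu_i)/2}\Gamma\Big(\frac{\delta+\nu_i}2\Big).\tag{3}$$

### 2·3. *Two inequalities*

Let $h^2(P,Q)=1-\int(dP\,dQ)^{1/2}$. The Hellinger distance $h$ is a metric, $h^2$ is jointly convex, and total variation is at most $2^{1/2}h$. Suppose $P$ and $Q$ are laws of a finite sequence, and $P_j$ and $Q_j$ are the conditional laws of term $j$ given the earlier terms. Then (Jayram, 2009; Foster et al., 2024)

$$h^2(P,Q)\le C\sum_j\mathbb E_P\,h^2(P_j,Q_j).\tag{4}$$

Under a density proportional to $e^{-U}$ with $U''$ positive definite, $\operatorname{var}\phi\le\mathbb E\{\nabla\phi^{\mathrm T}(U'')^{-1}\nabla\phi\}$ (Brascamp & Lieb, 1976). For (2) with $\delta>2$, and a smooth square integrable function $\phi$ of a positive definite matrix, this gives

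$$\operatorname{var}\phi(K)\le\frac2{\delta-2}\,\mathbb E\sup_Y\dot\phi^{\,2}.\tag{5}$$

Here the dot denotes the derivative at $t=0$ along $\Psi^{\mathrm T}(I+tY)\Psi$, and $Y$ ranges over symmetric matrices with $\|Y\|\le1$.

## 3. Conditional distribution of a column of $\Psi$

We regard $K$ as the Gram matrix of the columns $x_1,\ldots,x_p$ of $\Psi$. Non-adjacent vertices then have orthogonal vectors, as in Lovász, Saks & Schrijver (1989). The standard basis $e_1,\ldots,e_p$ is the Gram–Schmidt basis of these vectors, and $\psi_{ij}=\langle e_i,x_j\rangle$.

For $A\subseteq V$, let $\Pi_A$ be the projection on the span of $\{x_u:u\in A\}$, and let $Q_A=I-\Pi_A$. For $v\notin A$ put $f_{v|A}=Q_Ax_v/|Q_Ax_v|$. Let $W_v$ be the range of $\Pi^v=\Pi_{V\setminus\{v\}}-\Pi_{\mathrm{nn}(v)}$; its dimension is the degree of $v$. Put $g_v=\Pi^vx_v$ and $\tau_v=|Q_{V\setminus\{v\}}x_v|^2$, so that $K_{vv}=\tau_v+|g_v|^2$.

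Let $K_{-v}$ be $K$ without row and column $v$. Call a vector *$v$-fixed* if it is a linear combination of the $x_u$, $u\ne v$, whose coefficients are functions of $K_{-v}$. For example, $e_i$ is $v$-fixed for $i<v$. The first lemma is a geometric form of a known full conditional; see Bhadra et al. (2024).

**Lemma 1.** *Given $K_{-v}$, the coordinates of $g_v$ in a $v$-fixed orthonormal basis of $W_v$ are independent $N(0,1)$, and $\tau_v\sim\chi^2_\delta$ independently.*

*Proof.* We have $\det K=\tau_v\det K_{-v}$ and $K_{vv}=\tau_v+|g_v|^2$. Given $K_{-v}$, the vector $g_v$ is a bijective linear function of $(K_{uv})_{u\sim v}$. Replacing $K_{vv}$ by $\tau_v$ has unit Jacobian, so (2) factorises as claimed. □

For $v$-fixed $y$, the variable $\langle y,x_v\rangle$ is therefore conditionally $N(0,|\Pi^vy|^2)$, independently of $\tau_v$. Since $\tau_v\le|Q_Ax_v|^2\le K_{vv}$,

$$\frac{|\Pi^vQ_Ay|^2}{\delta+\Delta}\le\mathbb E\big(\langle y,f_{v|A}\rangle^2\mid K_{-v}\big)\le\frac{|\Pi^vQ_Ay|^2}{\delta-2},\tag{6}$$

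where the upper bound needs $\delta>2$. Also $\mathbb E(\tau_v/K_{vv})\ge\delta/(\delta+\Delta)$.

**Lemma 2.** *If $s\in\mathrm{pa}(i)$ and $i,s\notin A$, then $\mathbb E\langle e_i,f_{s|A}\rangle^2\ge\delta/(\delta+\Delta)^2$.*

*Proof.* The unit vector $w=f_{i|V\setminus\{i,s\}}$ lies in $W_s$ and satisfies $Q_Aw=w$. Thus

$$|\Pi^sQ_Ae_i|^2\ge\langle e_i,w\rangle^2=\langle x_i,w\rangle^2/\psi_{ii}^2\ge\tau_i/K_{ii},$$

and (6) applies. □

The departure of column $j$ from $P_0$ is governed by the matrix

$$R_j=\big(\langle e_i,\Pi_{\mathrm{nn}(j)}e_k\rangle\big)_{i,k\in\mathrm{ch}(j)}.$$

It is a function of $K_{-j}$, and $0\le R_j\le I$.

**Proposition 1.** *Given $K_{-j}$, we have $z_j\sim N(0,I-R_j)$ and $\psi_{jj}^2=\omega_j+\xi_j$. Here $\omega_j\sim\chi^2_{\delta+\nu_j}$ is independent of $(z_j,\xi_j)$, and $\xi_j\ge0$ has second moment at most $3(\operatorname{tr}R_j)^2$. Moreover,*

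$$(R_j)_{ii}\le|g_i|^2/K_{ii},\qquad d_{ij}\delta/(\delta+\Delta)^2\le\mathbb E(R_j)_{ii}\le\Delta/\delta.\tag{7}$$

*Proof.* The law of $z_j$ follows from Lemma 1, since $\Pi^je_i=e_i-\Pi_{\mathrm{nn}(j)}e_i$ for $i<j$.

The subspace of $W_j$ orthogonal to $x_1,\ldots,x_{j-1}$ has dimension $\nu_j$. Write $g_j=g^0+g^1$, with $g^0$ the component in this subspace, and set

$$\omega_j=\tau_j+|g^0|^2,\qquad \xi_j=|g^1|^2-\sum_{i<j}\langle e_i,g^1\rangle^2 .$$

Both $z_j$ and $\xi_j$ are functions of $g^1$. The variable $\xi_j$ is a nonnegative Gaussian quadratic form bounded by $|g^1|^2-|z_j|^2$, which has mean $\operatorname{tr}R_j$. The second moment of such a form is at most three times its squared mean.

The squared distance from $e_i$ to the span of $\{x_u:u\ne i\}$ is $\tau_i/\psi_{ii}^2\ge\tau_i/K_{ii}$. This gives both upper bounds in (7). For the lower bound, expand $\Pi_{\mathrm{nn}(j)}$ in a Gram–Schmidt basis and use Lemma 2. □

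## 4. Distance from independent normal and chi variables

**Theorem 1.** *Let $K$ have density (2). For every graph, every numbering and every $\delta>0$:*

(i) *$Z_{\mathcal G}\ge(1+1/\delta)^{-N}$, and $D\le1-Z_{\mathcal G}\le N/\delta$;*

(ii) *$D\le C(\Lambda^{1/2}/\delta+\Delta N^{1/2}/\delta^{3/2})$;*

(iii) *$D\ge c\min\{1,\Lambda^{1/2}/(\delta+\Delta)\}$;*

(iv) *if $N>0$ and $\delta\ge\max(3,\Delta)$, then $D\ge1-C\delta^2/\Lambda_1$.*

The proof is given in the Appendix. In particular, $D=0$ if and only if $N=0$, which is Roverato's theorem together with its converse. By (i), rejection sampling from $P_0$ needs at most $(1+1/\delta)^N$ proposals on average.

**Corollary 1.** *For all $\delta>0$ we have $D\le C(\Delta N)^{1/2}/\delta$. If $N>0$, then*

$$D\asymp\min(1,\Lambda^{1/2}/\delta)$$

*in each of the following cases:*

(a) *$\delta\ge\Delta^2N/\Lambda$, and in particular $\delta\ge\Delta^2$, with universal constants;*

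(b) *$\Lambda\ge\kappa\Delta N$, for all $\delta>0$, with constants depending only on $\kappa>0$.*

*Proof.* For $\delta\ge\Delta$, the first claim follows from (ii) and (1). For $\delta<\Delta$, use $D\le\min(1,N/\delta)\le(N/\delta)^{1/2}$.

In case (a), the first term of (ii) dominates, and $\delta\ge\Delta/3$ by (1). In case (b), the first claim gives the upper bound. Also (1) gives $N\ge\kappa\Delta/3$, so $\Lambda\ge\kappa^2\Delta^2/3$, and (iii) gives the lower bound even when $\delta<\Delta$. □

Case (b) gives the threshold for the following families, whatever the numbering.

*Bounded degree.* By (1), $D\to0$ if and only if $N/\delta^2\to0$.

*Triangle-free $\Delta$-regular graphs with $\Delta\ge3$.* Here $\Lambda_1=\sum_i\nu_i(\nu_i-1)^2\ge p(\Delta/2-1)^3$ by convexity, and $N\le p\Delta^2$. Thus $D\to0$ if and only if $p\Delta^3/\delta^2\to0$.

*A uniformly random graph.* With probability tending to one there are at least $cp^4$ chordless four-cycles. Each contains an immorality, and an immorality lies in at most $p$ of them. Hence $N\ge cp^3$ and $\Lambda_1\ge4N^2/|E|\ge cp^4$, so that $D\asymp\min(1,p^2/\delta)$.

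Outside cases (a) and (b) our bounds need not match. A diagonal scale matrix reduces to the identity by rescaling the variables; other scale matrices are not treated.

## 5. A corrected decomposition for graphs of bounded degree

For $s\in\mathrm{nn}(j)$, let $m_{sj}$ be the vector indexed by $\mathrm{ch}(j)$ whose $i$th entry is $\psi_{is}$ if $i\in\mathrm{ch}(s)$, and zero otherwise. Let $d^+_{ij}$ be the number of $s\in\mathrm{pa}(i)\cap\mathrm{nn}(j)$ with $s>j$. Define

$$M_j=\frac1\delta\Big\{\operatorname{diag}(d^+_{ij})_{i\in\mathrm{ch}(j)}+\sum_{s\in\mathrm{nn}(j),\ s<j}m_{sj}m_{sj}^{\mathrm T}\Big\},\qquad \zeta_j=(I+M_j)^{1/2}z_j .$$

Since $M_j$ involves only earlier columns, the $z_j$ can be recovered from the $\zeta_j$ in a single pass. When $N=0$, we have $\zeta_j=z_j$.

**Theorem 2.** *Let $K$ have density (2). The total variation distance between the law of $(\zeta_j,\psi_{jj})_{j\le p}$ and $P_0$ is at most $C_\Delta N^{1/2}/\delta^{3/2}$, where $C_\Delta$ depends only on $\Delta$.*

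This is also proved in the Appendix. It leads to the limit of $D$.

**Theorem 3.** *For fixed $\Delta$, uniformly over all graphs of maximum degree at most $\Delta$ and all numberings,*

$$D-\operatorname{erf}\Big\{\frac{(\Lambda+N)^{1/2}}{4\delta}\Big\}\to0\qquad(\delta\to\infty).$$

*Proof.* It suffices to consider sequences along which $(\Lambda+N)^{1/2}/\delta\to\theta\in[0,\infty]$. Corollary 1 covers $\theta=0$, and Theorem 1(iv) with (1) covers $\theta=\infty$.

Otherwise $N=O(\delta^2)$. By Theorem 2 we may replace $P$ by the law $\tilde P$ under which $(\zeta_j,\psi_{jj})_j$ has law $P_0$. Now

$$\log\frac{d\tilde P}{dP_0}=-\frac12\sum_j(z_j^{\mathrm T}M_jz_j-\operatorname{tr}M_j)-\frac14\sum_j\|M_j\|^2+O\Big(\sum_j\|M_j\|^3\Big).$$

Work under $P_0$. At most $2N$ of the $M_j$ are nonzero. Each is $O(1/\delta)$ in every $L^q$ and is independent of all but $\Delta^2$ of the others. The diagonal entries contribute $\Lambda_1+2N$ to the mean of $\delta^2\sum_j\|M_j\|^2$, and the other entries contribute $\sum c_{rs}(c_{rs}-1)$. The total is $\Lambda+N$, so $\sum_j\|M_j\|^2\to\theta^2$ in probability, and the remainder tends to zero.

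The first term is a martingale whose increments have conditional variances $\|M_j\|^2/2$ and fourth moments summing to $O(N/\delta^4)$. By the martingale central limit theorem, the log likelihood ratio converges in law to $L\sim N(-\theta^2/4,\theta^2/2)$. Hence $D\to\mathbb E(1-e^L)_+=\operatorname{erf}(\theta/4)$. □

For example, the $m\times m$ square lattice numbered row by row has $N=(m-1)^2$ and $\Lambda=3N$. As $\delta\to\infty$, its distance is $\operatorname{erf}\{(m-1)/(2\delta)\}+o(1)$. The corrected decomposition has error $O(m/\delta^{3/2})$.

## Appendix

### *Proofs*

We start with five lemmas. Path expansions related to the first appear in Jones & West (2005) and Mohammadi et al. (2023). Paths have distinct vertices, and $|\pi|$ is the number of edges of a path $\pi$.

**Lemma A1.** *Let $\delta>2$, and let $u,v\notin A$ be distinct. Then*

$$\mathbb E\langle f_{u|A},x_v\rangle^2\le\sum_\pi(\delta-2)^{1-|\pi|},$$

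*where $\pi$ ranges over the paths between $u$ and $v$ with interior in $A$.*

*Proof.* The left side equals $\mathbb E|\Pi^vf_{u|A}|^2\le1$, which settles the case $u\sim v$. For $u\not\sim v$ use induction on $|A|$. Let $a_1,\ldots,a_k$ be the neighbours of $v$ in $A$. Put $A_0=A\cap\mathrm{nn}(v)$, $A_l=A_{l-1}\cup\{a_l\}$ and $f_l=f_{a_l|A_{l-1}}$. Then

$$Q_Ax_u=x_u-\Pi_{A_0}x_u-\sum_l\langle f_l,x_u\rangle f_l .$$

The projection $\Pi^v$ annihilates the first two terms, so $|\Pi^vf_{u|A}|^2\le\sum_l\langle f_l,x_u\rangle^2/\tau_u$. Each $f_l$ is $u$-fixed, so the mean of this bound is $(\delta-2)^{-1}\sum_l\mathbb E\langle f_l,x_u\rangle^2$. Apply the induction hypothesis to each term, and extend each path by the edge from $a_l$ to $v$. □

**Lemma A2.** *If $\delta\ge8\Delta$, then $\sum_j\mathbb E\operatorname{tr}R_j\le2N\delta/(\delta+\Delta)^2+CN\Delta/\delta^2$.*

*Proof.* Fix $i\in\mathrm{ch}(j)$. Let $s_1,s_2,\ldots$ be the elements of $\mathrm{nn}(j)$ that exceed $i$, and put $B_l=\{1,\ldots,i-1\}\cup\{s_1,\ldots,s_l\}$. The last of these sets contains $\mathrm{nn}(j)$, and $\Pi_{B_0}e_i=0$. Therefore

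$$(R_j)_{ii}\le\sum_l\langle e_i,f_{s_l|B_{l-1}}\rangle^2 .$$

The vector $Q_{B_{l-1}}e_i$ is a multiple of $f_{i|B_{l-1}}$ of length at most one. By (6) and Lemma A1, $\mathbb E(R_j)_{ii}\le\sum_\pi(\delta-2)^{-|\pi|}$, where $\pi$ runs from $i$ to some $s_l$ with interior in $B_{l-1}$. Summed over $i$ and $j$, the paths with one edge contribute $2N/(\delta-2)$.

Prefix $j$ to a longer path. We claim that the vertices of the extended path include an immorality. Let $t$ be the first vertex of $\pi$ that exceeds $i$, so that $t\in\mathrm{nn}(j)$. If $t\sim i$, then $i$ with $\{j,t\}$ is an immorality. Otherwise take a shortest path from $i$ to $t$ among the vertices of that segment of $\pi$. Its smallest vertex is interior, and forms an immorality with its two neighbours on that path.

At most $(\ell+2)^3\Delta^{\ell-1}$ extended paths with $|\pi|=\ell$ contain three given vertices: choose their positions, then fill each remaining position next to one already filled. The longer paths thus contribute at most

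$$N\sum_{\ell\ge2}(\ell+2)^3\Delta^{\ell-1}(\delta-2)^{-\ell}\le CN\Delta/\delta^2 .$$

Finally, $1/(\delta-2)-\delta/(\delta+\Delta)^2\le C\Delta/\delta^2$. □

**Lemma A3.** *Let $\delta>2$. Let $(f_s)$ be the Gram–Schmidt basis of a fixed sequence of distinct vectors $x_s$, and let $U=(\langle f_s,e_i\rangle)$. Let $w$ and $w'$ be vectors of equal length, each formed from zeros and a fixed selection of distinct entries of $U$. Then*

$$\operatorname{var}\langle w,w'\rangle\le\frac{36}{\delta-2}\,\mathbb E(|w|^2+|w'|^2).$$

*Proof.* The perturbation in (5) amounts to keeping the $x_u$ and changing the inner product to $I+tY$. A Gram–Schmidt frame $F$ then has derivative $FL_F$, where $L_F$ is upper triangular and $L_F+L_F^{\mathrm T}=-F^{\mathrm T}YF$. Thus $\|L_F\|\le1$. Write $L$ for this matrix when the frame is $(e_i)$. Then

$$\dot\Psi=-L\Psi,\qquad \dot U=L_F^{\mathrm T}U+F^{\mathrm T}Y+UL.\tag{A1}$$

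Since $U$ has operator norm at most one, $\|\dot U\|\le3$. The derivative of $\langle w,w'\rangle$ is therefore at most $3(|w|+|w'|)$ in absolute value, and (5) applies. □

**Lemma A4.** *If $\delta\ge8\Delta$, then $\sum_j\mathbb E\|R_j\|^2\le C(\Lambda/\delta^2+N\Delta^2/\delta^3)$.*

*Proof.* Fix $j$, and apply Gram–Schmidt to $\{x_s:s\in\mathrm{nn}(j)\}$ in increasing order. Let $U$ have entries $u_{si}=\langle f_s,e_i\rangle$ for $i\in\mathrm{ch}(j)$, so that $R_j=U^{\mathrm T}U$. Write $U=U_1+U_2$, where $U_1$ retains the entries with $s\in\mathrm{pa}(i)$. Since $0\le R_j\le2U_1^{\mathrm T}U_1+2U_2^{\mathrm T}U_2$, it suffices to bound these two matrices.

Row $s$ of $U_1$, say $r_s$, is supported on $J_s=\mathrm{ch}(s)\cap\mathrm{ch}(j)$. Its entries are bounded in absolute value by conditionally normal variables of variance at most one, divided by $\tau_s^{1/2}$. Hence

$$\mathbb E|r_s|^4\le3c_{sj}^2/\{(\delta-2)(\delta-4)\}.$$

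For $s<t$ we have $\langle r_s,r_t\rangle=\langle y,f_t\rangle$, where $y=\sum_{i\in J_s\cap J_t}u_{si}e_i$ is $t$-fixed. Two applications of (6) give $\mathbb E\langle r_s,r_t\rangle^2\le|J_s\cap J_t|/(\delta-2)^2$. Since $\sum_{s,t}|J_s\cap J_t|=\sum_id_{ij}^2$, the sum over $j$ of $\mathbb E\|U_1^{\mathrm T}U_1\|^2$ is at most $C\Lambda/\delta^2$.

Over all $j$, the matrices $U_1$ retain $2N$ entries. Lemmas 2 and A2 therefore show that the sum over $j$ of $\mathbb E\|U_2\|^2$ is at most $CN\Delta/\delta^2$.

Let $w_i$ be column $i$ of $U_2$. Changing the sign of row and column $i$ of $K$ preserves (2), negates $w_i$ and leaves the other columns unchanged. Thus $\mathbb E\langle w_i,w_k\rangle=0$ for $i\ne k$. Also $\mathbb E|w_i|^2\le\Delta/\delta$ by (7). Lemma A3 now gives

$$\mathbb E\|U_2^{\mathrm T}U_2\|^2=\sum_i(\mathbb E|w_i|^2)^2+\sum_{i,k}\operatorname{var}\langle w_i,w_k\rangle\le\frac{C\Delta}\delta\,\mathbb E\|U_2\|^2 .$$

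Summing over $j$ completes the proof. □

**Lemma A5.** *For constants $a_s$, the vector $y=\sum_{s\in\mathrm{pa}(i)}a_s\psi_{is}x_s$ satisfies $\mathbb E|y|^2\le10(\delta+\Delta)\sum_sa_s^2$.*

*Proof.* The sum $y_s$ of the terms before $s$ is $s$-fixed. By Lemma 1,

$$|\mathbb E(\psi_{is}\langle y_s,x_s\rangle)|\le\mathbb E|y_s|,\qquad \mathbb E(\psi_{is}^2K_{ss})\le\delta+\Delta+2\le3(\delta+\Delta).$$

Let $b$ be the largest $L^2$ norm of a partial sum. Then

$$b^2\le2b\sum|a_s|+3(\delta+\Delta)\sum a_s^2\le b^2/2+5(\delta+\Delta)\sum a_s^2 .\qquad\square$$

*Proof of Theorem* 1(i). Let $\mathcal G'$ be $\mathcal G$ without vertex 1, and let $K'$ have density (2) for $\mathcal G'$. Put $S=\mathrm{pa}(1)$ and $X=\det\{(K'^{-1})_{SS}\}^{-1/2}$. Integrating out the first row as in Lemma 1 gives

$$I_{\mathcal G}=I_{\mathcal G'}\,2^{\delta/2}\Gamma(\delta/2)(2\pi)^{\nu_1/2}\,\mathbb EX .$$

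Let $\gamma(m)=2^{1/2}\Gamma\{(m+1)/2\}/\Gamma(m/2)$, the mean of a $\chi_m$ variable. By (3),

$$Z_{\mathcal G}/Z_{\mathcal G'}=\mathbb EX\Big/\prod_{r\in S}\gamma(\delta+b_r),$$

where $b_r$ is the number of elements of $S$ after $r$.

To evaluate $\mathbb EX$, renumber $\mathcal G'$ so that $S$ comes last, in its original order. Then $X$ is the product of the diagonal Cholesky elements indexed by $S$. Proposition 1, applied from the last vertex backwards, gives $\mathbb EX\ge\prod_r\gamma(\delta+a_r)$, where $a_r$ counts the neighbours of $r$ that follow it in $S$.

Now $\gamma(m+1)/\gamma(m)\le\gamma(m+2)/\gamma(m)=1+1/m$, and $\sum_r(b_r-a_r)$ is the number of immoralities at vertex 1. Induction on $p$ gives $Z_{\mathcal G}\ge(1+1/\delta)^{-N}\ge1-N/\delta$. Finally, (3) gives $P_0\ge Z_{\mathcal G}P$, so $D\le1-Z_{\mathcal G}$. □

*Proof of Theorem* 1(ii). If $\delta<8\Delta$, part (i) gives $D\le(N/\delta)^{1/2}\le8\Delta N^{1/2}/\delta^{3/2}$. Assume therefore that $\delta\ge8\Delta$, and condition on $K_{-j}$.

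For $m>4$, the Fisher information of $\chi^2_m$ for location is $1/\{2(m-4)\}$. A shift by $\xi$ thus has squared Hellinger distance at most $\xi^2/\{16(m-4)\}$. By Proposition 1 and convexity,

$$h^2\{\operatorname{law}(z_j,\psi_{jj}^2),\operatorname{law}(z_j,\omega_j)\}\le C(\operatorname{tr}R_j)^2/\delta\le C\|R_j\|^2 .\tag{A2}$$

The Hellinger affinity of $N(0,\sigma^2)$ and $N(0,1)$ is $\{2\sigma/(1+\sigma^2)\}^{1/2}\ge1-(1-\sigma^2)^2$. Diagonalising $R_j$ gives $h^2\{N(0,I-R_j),N(0,I)\}\le\|R_j\|^2$.

Given $K_{-j}$, the free elements of column $j$ are thus within squared Hellinger distance $C\|R_j\|^2$ of their law under $P_0$. The earlier columns are functions of $K_{-j}$, so convexity and (4) give $h^2(P,P_0)\le C\sum_j\mathbb E\|R_j\|^2$. Lemma A4 finishes the proof. □

*Proof of Theorem* 1(iii). We may assume $N>0$ and $D\le1/20$. Put $n=\delta+\Delta$. We shall twice use the fact that, for $X\in[0,1]$ with mean at least $a$,

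$$\operatorname{pr}(X\ge a/2)\ge a/(2-a).\tag{A3}$$

With $r$ ranging over the elements of $\mathrm{nn}(j)$ below $j$, define

$$\Lambda^{(j)}=\sum_{i\in\mathrm{ch}(j)}d_{ij}^2+\sum_rc_{rj}^2,\qquad A_j=\operatorname{diag}(d_{ij})+\sum_rm_{rj}m_{rj}^{\mathrm T}.$$

The $\Lambda^{(j)}$ sum to $\Lambda$. We use only those $j$ with $\Lambda^{(j)}>0$. For these, $A_j$ is a nonzero function of the first $j-1$ columns, and we put $B_j=A_j/\|A_j\|$.

*Step* 1: *a lower bound for* $\operatorname{tr}(B_jR_j)$. Let $y=\sum_s\psi_{is}x_s$, summed over $s\in\mathrm{pa}(i)\cap\mathrm{nn}(j)$. Both $y$ and $x_r$ lie in the range of $\Pi_{\mathrm{nn}(j)}$. Hence, when $d_{ij}>0$ and $c_{rj}>0$ respectively,

$$(R_j)_{ii}\ge\langle e_i,y\rangle^2/|y|^2,\qquad m_{rj}^{\mathrm T}R_jm_{rj}\ge|m_{rj}|^4/K_{rr}.$$

Under $P_0$, the variables $\langle e_i,y\rangle$ and $|m_{rj}|^2$ are chi-squared with $d_{ij}$ and $c_{rj}$ degrees of freedom. Chernoff's bound gives $\operatorname{pr}(\chi^2_k\le k/100)\le1/5$ for $k\ge1$, and passing to $P$ adds at most $1/20$. Under $P$, each of the events $|y|^2>100nd_{ij}$ and $K_{rr}>100n$ has probability at most $1/10$, by Lemma A5 and Markov's inequality.

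Each term $d_{ij}(R_j)_{ii}$ of $\operatorname{tr}(A_jR_j)$ is therefore at least $10^{-6}d_{ij}^2/n$ with probability at least $1/2$. The same holds for each term $m_{rj}^{\mathrm T}R_jm_{rj}$, with $c_{rj}^2$ in place of $d_{ij}^2$. Applying (A3) to the weighted proportion of terms for which this occurs, we get $\operatorname{tr}(A_jR_j)\ge c\Lambda^{(j)}/n$ with probability at least $1/3$.

Under $P_0$, the mean of $\|\sum_rm_{rj}m_{rj}^{\mathrm T}\|^2$ is at most $3\sum_rc_{rj}^2+\sum_id_{ij}^2$, so the mean of $\|A_j\|^2$ is at most $6\Lambda^{(j)}$. Hence $P(\|A_j\|^2>120\Lambda^{(j)})\le1/10$. For a universal $c_1>0$ we conclude that

$$P\{\operatorname{tr}(B_jR_j)\ge t_j\}\ge1/5,\qquad t_j=\min\{1,c_1(\Lambda^{(j)})^{1/2}/n\}.\tag{A4}$$

*Step* 2: *a monotone coupling.* Given $B_j$, let $F_j$ be the continuous distribution function of $g^{\mathrm T}B_jg$ for standard normal $g$. Define

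$$T=\sum_jt_j\{F_j(z_j^{\mathrm T}B_jz_j)-1/2\},\qquad \sigma^2=\sum_jt_j^2 .$$

Under $P_0$, the variables $F_j(z_j^{\mathrm T}B_jz_j)$ are independent and uniform.

We generate a sample from $P$ column by column. Unused columns are drawn from their conditional laws given the earlier columns. At a used column $j$, draw $R$ from the conditional law of $R_j$ given the earlier columns, and draw a fresh standard normal vector $g$. Put

$$X_j=g^{\mathrm T}B_jg,\qquad X_j'=g^{\mathrm T}B_j^{1/2}RB_j^{1/2}g\ge0 .$$

The matrices $B_j^{1/2}(I-R)B_j^{1/2}$ and $(I-R)^{1/2}B_j(I-R)^{1/2}$ have the same eigenvalues. By Proposition 1, $X_j-X_j'$ therefore has the conditional law of $z_j^{\mathrm T}B_jz_j$ given the earlier columns. Draw column $j$ conditionally on the earlier columns and on this value of $z_j^{\mathrm T}B_jz_j$.

The resulting columns have law $P$, and the $F_j(X_j)$ are independent and uniform. Thus

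$$T=T_0-\sum_jt_j\eta_j,\qquad \eta_j=F_j(X_j)-F_j(X_j-X_j')\ge0,$$

where $T_0$ has the law of $T$ under $P_0$.

*Step* 3: *the size of the shift.* Condition on $B_j$ and $R$, with $\operatorname{tr}(B_jR)\ge t_j$. The Paley–Zygmund inequality gives $\operatorname{pr}(X_j'\ge t_j/2)\ge1/12$.

Since $X_j$ has variance 2, it lies within 10 of its mean with probability at least $49/50$. Cover that range by at most $41/t_j$ intervals of length $t_j/2$, and let $\epsilon=1/2050$. For an interval with left endpoint $a$, the probability that $X_j$ lies in it and $F_j(X_j)-F_j(a)\le\epsilon t_j$ is at most $\epsilon t_j$. Hence

$$\operatorname{pr}\{F_j(X_j)-F_j(X_j-t_j/2)\le\epsilon t_j\}\le1/50+41\epsilon=1/25 .$$

So $\eta_j\ge\epsilon t_j$ with conditional probability at least $1/12-1/25>1/25$. By (A4), the unconditional probability is at least $1/125$.

By (A3), $T_0-T\ge\epsilon\sigma^2/250$ with probability at least $1/250$. Chebyshev's inequality gives $\operatorname{pr}(|T_0|>10\sigma)\le1/1200$. Since $T\le T_0$ always,

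$$\pi D\ge\mathbb E\{\arctan(T_0/\sigma)-\arctan(T/\sigma)\}\ge c\min(1,\sigma).$$

Finally, $\sigma^2\ge\min(1,c_1^2\Lambda/n^2)$. □

*Proof of Theorem* 1(iv). Let $T=\sum_i\sum_{j\in\mathrm{pa}(i)}d_{ij}(1-\psi_{ij}^2)$. Under $P_0$ it has mean zero and variance $2\Lambda_1$. Under $P$, Proposition 1 gives

$$\mathbb ET=\sum d_{ij}\,\mathbb E(R_j)_{ii}\ge\Lambda_1/(4\delta).$$

By (A1), $\dot T^2\le4\sum_i|\sum_jd_{ij}\psi_{ij}x_j|^2$. Thus (5) and Lemma A5 give $\operatorname{var}T\le80(\delta+\Delta)\Lambda_1/(\delta-2)\le C\Lambda_1$. Apply Chebyshev's inequality, under both laws, to the event $T>\Lambda_1/(8\delta)$. □

*Proof of Theorem* 2. In this proof constants may depend on $\Delta$. We may assume $N\ge1$ and $\delta\ge64\Delta$. Let $\mathbb E_j$ denote expectation given the first $j-1$ columns. With $\tilde P$ as in § 5, it suffices to show that $h^2(P,\tilde P)\le CN/\delta^3$. Under $\tilde P$, the conditional law of $z_j$ is $N\{0,(I+M_j)^{-1}\}$.

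*Step* 1: *normal mixtures.* In dimension at most $\Delta$, let $R$ be random with $0\le R\le I$, and let $M\ge0$ be fixed. We claim that

$$h^2\big[\mathbb E\,N(0,I-R),\ N\{0,(I+M)^{-1}\}\big]\le C\big(\|\mathbb ER-M\|^2+\mathbb E\|R\|^4+\|M\|^4\big).\tag{A5}$$

This is trivial if $\|M\|>1/4$. Replacing $R$ by zero when $\|R\|>1/4$ moves the mixture by at most $C\mathbb E\|R\|^4$ in $h^2$, and moves $\mathbb ER$ by at most $4\mathbb E\|R\|^2$. We may therefore assume that both norms are at most $1/4$.

Relative to $N(0,I)$, the density of $N(0,I-R)$ is then

$$1-(z^{\mathrm T}Rz-\operatorname{tr}R)/2+O\{\|R\|^2(1+|z|^4)\},$$

because $|e^{-a}-1+a|\le a^2/2$ for $a\ge0$. The relative density $q$ of $N\{0,(I+M)^{-1}\}$ has the same expansion with $M$ in place of $R$, and $q\ge e^{-|z|^2/8}$. If $q'$ is the relative density of the mixture, then $h^2\le\int(q'-q)^2q^{-1}\,dN(0,I)$, which gives (A5).

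Combining (4), the first inequality of (A2), and (A5), we obtain

$$h^2(P,\tilde P)\le C\sum_j\mathbb E\big(\|R_j\|^2/\delta+\|\mathbb E_jR_j-M_j\|^2+\|R_j\|^4+\|M_j\|^4\big).\tag{A6}$$

By Lemma A4, the first terms sum to $O(N/\delta^3)$.

*Step* 2: *distant vertices.* Let $S=S_j$ be the set of $s\in\mathrm{nn}(j)$ with $c_{sj}>0$. Write $R_j=R_j'+R_j''$, where $R_j'$ is defined like $R_j$ with $\Pi_S$ in place of $\Pi_{\mathrm{nn}(j)}$. Both parts are positive semidefinite.

Lemmas 2 and A2 give $\sum_j\mathbb E\operatorname{tr}R_j''\le CN/\delta^2$, and (7) gives $\mathbb E\operatorname{tr}R_j''\le C/\delta$. List $S$ first in the Gram–Schmidt process for $\mathrm{nn}(j)$. Then $\operatorname{tr}R_j''$ has the form $|w|^2$ of Lemma A3, so

$$\sum_j\mathbb E(\operatorname{tr}R_j'')^2\le\frac C\delta\sum_j\mathbb E\operatorname{tr}R_j''\le CN/\delta^3 .$$

As $R_j''$ is bounded, this controls its contributions to (A6).

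*Step* 3: *nearby vertices.* If $S$ is empty, then $R_j'=M_j=0$. This leaves at most $2N$ columns, each with $|S|\le\Delta^2$ and

$$R_j'=\Psi_{\mathrm{ch}(j),S}\,(K_{SS})^{-1}\,\Psi_{\mathrm{ch}(j),S}^{\mathrm T}.$$

Lemma 1 gives the following estimates in $L^{16}$:

$$K_{SS}-\delta I=O(\delta^{1/2}),\qquad \|(K_{SS})^{-1}\|\le\sum_{s\in S}\tau_s^{-1}=O(\delta^{-1}),\qquad \psi_{is}=O(1)\quad(i<s).$$

If $s<i$, then $\psi_{is}=0$. If $s>i$ and $s\not\sim i$, then $\Pi^sx_i=0$, so $|\Pi^se_i|^2\le|g_i|^2/\tau_i$ and $\psi_{is}=O(\delta^{-1/2})$ in $L^{16}$. By Hölder's inequality, in $L^4$,

$$R_j'=\delta^{-1}\sum_{s\in S}m_{sj}m_{sj}^{\mathrm T}+O(\delta^{-3/2}).$$

The terms with $s<j$ are those appearing in $M_j$. For $s>j$, the first $j-1$ columns are functions of $K_{-s}$. By Proposition 1 and (7), $\mathbb E_j(m_{sj}m_{sj}^{\mathrm T})$ is then the diagonal indicator matrix of $\mathrm{ch}(s)\cap\mathrm{ch}(j)$, up to $O(1/\delta)$ in $L^2$. These indicator matrices sum to $\operatorname{diag}(d_{ij}^+)$. Consequently

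$$\mathbb E\|\mathbb E_jR_j'-M_j\|^2\le C/\delta^3,\qquad \mathbb E(\|R_j'\|^4+\|M_j\|^4)\le C/\delta^4 .$$

Summing over the at most $2N$ columns shows that (A6) is $O(N/\delta^3)$. □
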